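\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\begin{document}

\title{A Short Proof of the Oracle Lower Bound for 0-1 Integer Programs with an Unknown Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Oracle Lower Bound for an Unknown Knapsack Constraint}
\institute{}

\maketitle

\begin{abstract}
We study 0-1 integer programs in $n$ variables in which one knapsack constraint is accessible only through a membership oracle. The hardness theorem of Messana, Chen, Lodi and Ceselli states that a deterministic algorithm may need $\Omega(n^{1/\epsilon})$ oracle calls to label a $(1-\epsilon)$-approximate solution. We prove it in one paragraph. Our instances do not depend on $\epsilon$ and have only two feasible solutions, and the adversary simply rejects every non-zero query. The argument gives the stronger bound $\binom{n}{\lfloor n/2\rfloor}$, which is optimal up to a factor $2+o(1)$. It uses the known constraints that the problem allows. A separate short argument gives $\Omega(n^{\lceil 1/\epsilon\rceil})$ when there are no known constraints, and repairs a rounding step in the original proof.

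\keywords{Oracle-based optimization \and Knapsack constraints \and Query complexity.}
\end{abstract}

\section{Introduction}
\label{sec:Introduction}

An optimization model is sometimes incomplete because one of its constraints can be tested but not written down. The main cost of solving the model may then be the number of tests, and it is natural to ask how many are unavoidable.

In this paper, we address this question in the setting of Messana, Chen, Lodi and Ceselli \cite{messana}, with a single unknown constraint. Given a set of items $J=\{1,\dots,n\}$, the problem is
\begin{subequations}
\label{model:Problem}
\begin{align}
    \max~ & z(\boldsymbol{x}) := \sum_{j\in J} v_j \cdot x_j \\
    \text{s.t.}~ & \sum_{j\in J} \bar{w}_j \cdot x_j \leq 1, \label{constr:Knapsack}\\
    & \boldsymbol{x} \in X \subseteq \{0,1\}^n.
\end{align}
\end{subequations}
The input consists of the values $\boldsymbol{v}$, the set $X$ defined by the known constraints, and non-empty sets $S^+,S^-\subseteq X$ of solutions already labeled as feasible and infeasible, respectively. The weights $\bar{\boldsymbol{w}}\in[0,1]^n$ are hidden. An algorithm \emph{labels} a further point of $X$ by calling a \emph{membership oracle}, which reports whether the point satisfies \eqref{constr:Knapsack}.

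We identify a 0-1 vector with the set $T\subseteq J$ of items that it selects, and write $\bar{w}(T)$ for its weight. A feasible solution is \emph{$(1-\epsilon)$-approximate} if its value is at least $1-\epsilon$ times the optimum. We count the calls made until such a solution is labeled, the count being infinite if this never happens. Asymptotic bounds refer to $n\to\infty$ with $\epsilon$ fixed. All our hard instances have
\begin{equation}
\label{eq:Data}
    \boldsymbol{v}=\boldsymbol{1},\qquad S^+=\{\emptyset\},\qquad S^-=\{J\}.
\end{equation}

Our goal is a simpler proof of the hardness theorem of \cite{messana}. The original proof hides one optimal solution among many slightly worse feasible ones, so it must control both their feasibility and their value. We use $X$ to exclude them altogether. After that, there is no approximation ratio left to compute.

Section \ref{sec:Background} states the theorem and discusses earlier work. Section \ref{sec:Hardness} presents our construction and three complementary results, none of which is needed for the theorem. Section \ref{sec:Conclusions} contains closing remarks, and Appendix \ref{sec:Proofs} contains the proofs.

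\section{Background and Literature Review}
\label{sec:Background}

Our arguments draw on two lines of research: lower bounds for optimization with oracles, and learning from queries.

\subsection{Optimization with Membership Oracles}
\label{subsec:Oracles}

Hiding a good solution in a place that the algorithm has not inspected is a classical technique. It is used, for example, for independence systems by Lee, Onn and Weismantel \cite[Proposition 8.2]{lee} and for matroids by Doron-Arad, Kulik and Shachnai \cite{doronarad}. Oracle lower bounds for the knapsack problem go back at least to Hausmann, Kannan and Korte \cite{hausmann}, and trade-offs between time and accuracy for algorithms based on feasibility and dominance tests are studied in \cite{tradeoffs}. We have not compared our instances with those of the last two papers, and we claim no priority for the hardness of the plain knapsack problem in oracle models.

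The result that we are interested in is the following.

\begin{theorem}[Messana et al.\ \cite{messana}]
\label{thm:Main}
Let $\epsilon\in(0,1)$. Every deterministic algorithm for Problem \eqref{model:Problem} needs, on some instance, $\Omega(n^{1/\epsilon})$ oracle calls to label a $(1-\epsilon)$-approximate solution.
\end{theorem}

The only earlier proof of this statement that we know, and the work closest to ours, is in \cite[Appendix A]{messana}. It works on $X=\{0,1\}^n$, sets $k=\lceil 1/\epsilon\rceil$, and gives weight $1/k$ to the items of a hidden $k$-set and weight $1/(k-1)$ to the others. It then compares this instance with a reference instance having uniform weights, and hides the $k$-set that the algorithm labels last.

The choice of $k$ is delicate. In those instances every set of $k-1$ items is feasible and attains the ratio $1-1/k\geq 1-\epsilon$. For $\epsilon=0.4$, say, the optimum is $3$ and any pair of items is already $0.6$-approximate. As written, the argument therefore covers the case in which $1/\epsilon$ is an integer and a ratio strictly above $1-\epsilon$ is required. Taking $k<1/\epsilon$ restores the gap but lowers the exponent below $1/\epsilon$. Our proofs cover every $\epsilon$, whether or not the required ratio is strict.

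\subsection{Learning from Membership Queries}

The adversary that keeps answering ``no'', and so discards at most one candidate per query, is familiar from Angluin \cite{angluin}. For halfspaces with weights in $\{0,\dots,t\}$, Abboud et al.\ \cite{abboud} and Abasi et al.\ \cite{abasi} show that exact learning takes $n^{\Theta(t)}$ queries. Lower bounds for learning do not by themselves imply Theorem \ref{thm:Main}, since a good solution may be found without identifying the constraint. Our upper bound combines two standard tools of this area: chain decompositions, as used by Hansel \cite{hansel}, and halving by majority vote \cite{hegedus,littlestone}.

\section{Hardness from a Minimum-Size Constraint}
\label{sec:Hardness}

Let $k=\lfloor n/2\rfloor$ and $M=\binom{n}{k}$. We require a solution to select either nothing or at least $k$ items:
\begin{equation}
\label{eq:X}
    X=\{\emptyset\}\cup\{T\subseteq J \mid |T|\geq k\}.
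\end{equation}
This is an ordinary minimum-order condition, described by the $n$ linear inequalities $k\cdot x_j\leq\sum_{l\in J}x_l$, $j\in J$. On this set, one knapsack constraint can leave any chosen $k$-set as the only non-empty feasible solution. This observation gives the following stronger form of Theorem \ref{thm:Main}, proved in Appendix \ref{sec:Proofs}.

\begin{theorem}
\label{thm:Exponential}
Let $n\geq 4$, and let the input be given by \eqref{eq:Data} and \eqref{eq:X}. For every deterministic algorithm, there are weights for which the optimum is positive and the algorithm needs at least $M$ oracle calls to label any feasible solution of positive value.
\end{theorem}

From \cite{messana} we keep the idea of a hidden $k$-set whose items weigh $1/k$. The following steps of the original proof are no longer needed:
\begin{enumerate}
    \item tuning the instance to $\epsilon$ and comparing the best and second-best values, since every suboptimal feasible solution has value $0$;
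    \item calibrating the other weights so that all small sets remain feasible, since it suffices to make the other items as heavy as allowed;
    \item analyzing a reference instance and assuming that the algorithm labels all its $k$-sets, since the adversary gives the same answer to every non-empty query and any unqueried $k$-set will do.
\end{enumerate}

\subsection{Instances Without Known Constraints}

In Theorem \ref{thm:Main}, the set $X$ is part of the instance. One may still ask whether the bound holds for $X=\{0,1\}^n$, the case considered in the original proof. It does, with the exponent rounded up.

\begin{proposition}
\label{prop:Cube}
Let $\epsilon\in(0,1)$. Even when $X=\{0,1\}^n$ and \eqref{eq:Data} holds, every deterministic algorithm needs, for some weights, $\Omega(n^{\lceil 1/\epsilon\rceil})$ oracle calls to label a $(1-\epsilon)$-approximate solution.
\end{proposition}

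The rounding difficulty of Section \ref{subsec:Oracles} disappears once the size of the hidden set is allowed to exceed the exponent. We make each hidden item lighter than the others by a fraction slightly above $\epsilon$. To fit even one extra item, a query must then contain $\lceil 1/\epsilon\rceil$ hidden items. A union bound over a random hidden set, a standard device (see, e.g., \cite{svitkina}), completes the proof.

\subsection{Randomized Algorithms and Tightness}

The discussion in \cite{messana} also mentions the expected number of calls. The same instances handle this measure.

\begin{proposition}
\label{prop:Random}
For randomized algorithms, the worst-case expected number of oracle calls is at least $M/2$ in the setting of Theorem \ref{thm:Exponential}, and $\Omega(n^{\lceil 1/\epsilon\rceil})$ in the setting of Proposition \ref{prop:Cube}.
\end{proposition}

Finally, no other construction can improve Theorem \ref{thm:Exponential} by more than a factor $2+o(1)$. Here we count oracle calls only, not running time.

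\begin{proposition}
\label{prop:Upper}
There is a deterministic algorithm that labels an optimal solution of every instance of Problem \eqref{model:Problem} with at most $2M+2n^2+1$ oracle calls.
\end{proposition}

\section{Conclusions}
\label{sec:Conclusions}

We proved the hardness theorem of \cite{messana} using instances with only two feasible solutions. The authors of \cite{messana} ask whether their lower bound can be matched or improved. For Problem \eqref{model:Problem} in general, Theorem \ref{thm:Exponential} and Proposition \ref{prop:Upper} give the answer: the worst-case number of calls is $\Theta(M)=\Theta(2^n/\sqrt{n})$ for every $\epsilon\in(0,1)$. For $X=\{0,1\}^n$, we leave open whether the exponent in Proposition \ref{prop:Cube} is the best possible.

\begin{thebibliography}{14}

\bibitem{abasi}
Abasi, H., Abdi, A.Z., Bshouty, N.H.: Learning Boolean halfspaces with small weights from membership queries. In: ALT 2014. LNAI, vol.~8776, pp. 96--110. Springer (2014)

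\bibitem{abboud}
Abboud, E., Agha, N., Bshouty, N.H., Radwan, N., Saleh, F.: Learning threshold functions with small weights using membership queries. In: COLT 1999. pp. 318--322 (1999)

\bibitem{angluin}
Angluin, D.: Queries and concept learning. Machine Learning \textbf{2}(4), 319--342 (1988)

\bibitem{debruijn}
de Bruijn, N.G., van Ebbenhorst Tengbergen, C., Kruyswijk, D.: On the set of divisors of a number. Nieuw Archief voor Wiskunde (2) \textbf{23}, 191--193 (1951)

\bibitem{doronarad}
Doron-Arad, I., Kulik, A., Shachnai, H.: Lower bounds for matroid optimization problems with a linear constraint. arXiv:2307.07773 (2023)

\bibitem{hansel}
Hansel, G.: Sur le nombre des fonctions bool\'eennes monotones de $n$ variables. C. R. Acad. Sci. Paris \textbf{262}, 1088--1090 (1966)

\bibitem{hausmann}
Hausmann, D., Kannan, R., Korte, B.: Exponential lower bounds on a class of knapsack algorithms. Mathematics of Operations Research \textbf{6}(2), 225--232 (1981)

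\bibitem{hegedus}
Heged\H{u}s, T.: Generalized teaching dimensions and the query complexity of learning. In: COLT 1995. pp. 108--117 (1995)

\bibitem{lee}
Lee, J., Onn, S., Weismantel, R.: Nonlinear optimization over a weighted independence system. arXiv:0805.0954 (2008)

\bibitem{littlestone}
Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning \textbf{2}(4), 285--318 (1988)

\bibitem{tradeoffs}
Lower bounds on time-accuracy trade-offs for the 0-1 knapsack problem. Mathematics of Operations Research \textbf{13}(3) (1988). \url{https://doi.org/10.1287/moor.13.3.497}

\bibitem{matousek}
Matou\v{s}ek, J.: Lectures on Discrete Geometry. Springer (2002)

\bibitem{messana}
Messana, R., Chen, R., Lodi, A., Ceselli, A.: Solving 0-1 integer programs with unknown knapsack constraints using membership oracles. arXiv:2405.14090 (2024)

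\bibitem{svitkina}
Svitkina, Z., Fleischer, L.: Submodular approximation: Sampling-based algorithms and lower bounds. SIAM Journal on Computing \textbf{40}(6), 1715--1737 (2011)

\end{thebibliography}

\appendix

\section{Proofs}
\label{sec:Proofs}

We begin with the main result. Recall that $k=\lfloor n/2\rfloor\geq 2$, that all values equal $1$, and that $X$ consists of $\emptyset$ and the sets with at least $k$ items.

\begin{proof}[Theorems \ref{thm:Main} and \ref{thm:Exponential}]
Run the algorithm, declaring only $\emptyset$ feasible, until it stops or has made $\binom{n}{k}-1$ calls. Some $k$-set $H$ has not been queried. Give weight $1/k$ to the items of $H$ and weight $1$ to all others. Every $T\in X$ other than $\emptyset$ and $H$ contains an item outside $H$ and at least one more item, so $\bar{w}(T)>1$. The feasible solutions are thus exactly $\emptyset$ and $H$. Hence the initial labels and all our answers are correct, and the run is the algorithm's actual run on this instance. It has not labeled $H$, which is the only feasible solution of positive value and therefore the only $(1-\epsilon)$-approximate one. So at least $\binom{n}{k}\geq 2^n/(n+1)=\Omega(n^{1/\epsilon})$ calls are needed. \qed
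\end{proof}

\begin{remark}
The bound is not sensitive to the conventions of the model. Counting inferred labels changes nothing: the answers are also consistent with $\bar{\boldsymbol{w}}=\boldsymbol{1}$, so they do not imply that $H$ is feasible. If queries outside $X$ are allowed, declare feasible exactly the sets with fewer than $k$ items, and replace the weight $1$ by $1/(k-1)$, as in \cite{messana}. These sets then weigh at most $1$, and every other set except $H$ weighs more than $1$.
\end{remark}

Proposition \ref{prop:Cube} concerns the case in which every subset of $J$ belongs to $X$. In its proof, $k$ is a constant depending only on $\epsilon$.

\begin{proof}[Proposition \ref{prop:Cube}]
Let $r=\lceil 1/\epsilon\rceil\geq 2$. Choose a rational $\delta$ with $\epsilon<\delta<1/(r-1)$, write $1-\delta=c/k$ with positive integers $c<k$, and let $n>k$. Given a $k$-set $H$, assign weight $1/k$ to its items and weight $1/c$ to the others, so that
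\[
    \bar{w}(T)=\frac{|T|-\delta\cdot|T\cap H|}{c}.
\]
The optimum is $k$. Sets with at most $c$ items are feasible, but they are not $(1-\epsilon)$-approximate, as $c<(1-\epsilon)k$. A feasible set $T$ with more than $c$ items has $\delta\cdot|T\cap H|\geq 1$, and so satisfies
\begin{equation}
\label{eq:Hit}
    |T|\leq k \quad\text{and}\quad |T\cap H|\geq r.
\end{equation}
For a fixed $T$ and a uniformly random $H$, condition \eqref{eq:Hit} has probability at most $p=2^k(k/n)^r$. Indeed, a set with at most $k$ items has at most $2^k$ subsets of size $r$, and each lies in $H$ with probability at most $(k/n)^r$.

Run the algorithm, declaring feasible exactly the sets with at most $c$ items, until it stops or has made $\lceil 1/p\rceil-1$ calls. By the union bound, there is an $H$ for which no query satisfies \eqref{eq:Hit}. For this $H$, the initial labels and all answers are correct, and no $(1-\epsilon)$-approximate solution has been labeled. So at least $1/p=\Omega(n^r)$ calls are needed. \qed
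\end{proof}

Proposition \ref{prop:Random} follows because both adversaries answer by a rule fixed in advance.

\begin{proof}[Proposition \ref{prop:Random}]
Choose $H$ uniformly at random. The adversary's rule answers any fixed query incorrectly with probability at most $p$, where $p=1/M$ in the first construction and $p=2^k(k/n)^r$ in the second. It always answers incorrectly on a $(1-\epsilon)$-approximate solution.

Fix the random choices of the algorithm. Its queries against the rule do not depend on $H$, and they agree with its actual queries up to and including the first one that the rule answers incorrectly. It therefore succeeds within $q$ calls with probability at most $qp$, and the expected number of calls is at least $\sum_{q\geq 0}\max\{0,1-qp\}\geq 1/(2p)$. After averaging over the random choices of the algorithm, this bound holds for at least one fixed $H$. \qed
\end{proof}

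Proposition \ref{prop:Upper} uses two classical facts. The subsets of $J$ can be partitioned into $M$ chains under inclusion \cite{debruijn}. Moreover, $h$ hyperplanes divide $\mathbb{R}^n$ into at most $\sum_{i=0}^n\binom{h}{i}\leq(h+1)^n$ open cells \cite[Section 6.1]{matousek}.

\begin{proof}[Proposition \ref{prop:Upper}]
Call a family $\{T\in X\mid w(T)\leq 1\}$, with $\boldsymbol{w}\in[0,1]^n$, a \emph{candidate}. Scaling $\boldsymbol{w}$ down slightly preserves its candidate and moves it off the $2^n-1$ hyperplanes $w(T)=1$, $T\neq\emptyset$. Hence there are at most $2^{n^2}$ candidates.

Partition $X$ into at most $M$ chains and process them in turn, keeping only the candidates consistent with all answers so far. In each round, predict a member of the current chain to be feasible if more than half of the remaining candidates contain it, and infeasible otherwise. Since weights are non-negative, the members predicted feasible form an initial segment of the chain. Query the last member predicted feasible and the first predicted infeasible, whenever they exist.

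If the answers agree with the predictions, monotonicity determines the feasibility of the whole chain, and we move to the next one. Otherwise at least half of the candidates are discarded, and we start a new round on the same chain. The true candidate is never discarded, so the second outcome occurs at most $n^2$ times. After at most $2(M+n^2)$ calls the feasible region is known, and one more call labels an optimal solution. \qed
\end{proof}

\end{document}
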